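# Completeness for TPTL-DIST: Cut-Free Infinite Descent and the Limits of Finite Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** TPTL-DIST is a logic and labelled sequent calculus for real-time distributed systems, proved sound by Enríquez Mendoza, Speight and Rahli. We prove matching completeness theorems, taking the sets of agents and data to be countably infinite. Replacing induction by a descent condition on infinite derivations, and using ω-rules for quantifiers, gives a cut-free calculus that proves exactly the valid sequents of the full language. Validity is $\Pi^1_2$-complete, so no effective finitary calculus can do the same. The original finitary calculus, supplemented with explicit rules for atoms, is sound and complete for Henkin-style models. It is also complete for the original semantics on a decidable fragment with three restrictions: no sums involving frozen times, no one-step operators, and no variables for agents, lists or data. Lifting any one restriction makes validity $\Pi^1_2$-complete. If a step must lead to the immediate successor, the second restriction can be dropped, and lifting either of the others makes validity $\Pi^1_1$-complete.

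**Keywords:** Temporal Logic, Real-Time, Sequent Calculus, Completeness, Infinite Descent

## 1 Introduction

A real-time protocol must meet its deadlines for any number of participants and any value of its delay bounds. Deductive verification suits such claims because it treats these quantities symbolically. TPTL-DIST [1] was designed for this purpose. It combines freeze quantification, past operators, addition of times and quantification over agents, and it has been used to verify a timing property of the Pistis broadcast protocol.

The main theorem of [1] is soundness: derivable sequents are valid. This leaves three questions open. (1) Which proof principles suffice for all valid sequents? (2) What exactly can be proved with the finitary induction rule? (3) For which specifications does underivability imply an actual counterexample? We address these questions for the semantics of [1], with countably infinite sets of agents and data.

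**Contributions.**

- We give a cut-free infinitary calculus that is sound and complete for the full language. Every valid sequent has a computable proof (Theorem 1).
- We show that the finitary calculus of [1], with explicit rules for atoms added, is sound and complete for a larger class of *general* models (Theorem 2). We call this calculus $\mathsf K$.
- We show that $\mathsf K$ is complete for the original semantics on a decidable fragment (Theorem 3).
- We determine the complexity of validity when any of the restrictions defining that fragment is lifted (Theorem 4).

The axioms of [1] do not force its predecessor relation to be the *immediate* predecessor relation. We therefore also treat the *discrete* frames, in which it is. The last two contributions give the following classification, whose features are defined in Sec. 3.1.

| Features allowed | All frames | Discrete frames |
|---|---|---|
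| none | decidable; $\mathsf K$ is complete | decidable; $\mathsf K$ with a discreteness hypothesis is complete |
| steps only | $\Pi^1_2$-complete | decidable; $\mathsf K$ with a discreteness hypothesis is complete |
| any set containing sums or quantifiers | $\Pi^1_2$-complete | $\Pi^1_1$-complete |

## 2 Related Work

**TPTL.** Alur and Henzinger [2] proved TPTL decidable over discrete time and showed that several extensions are highly undecidable. Henzinger [3] axiomatised TPTL. Our lower bounds for discrete frames are in the same spirit as those of [2], and are direct reductions from a theorem of Halpern [4]. These results concern the natural numbers, whereas the frames of TPTL-DIST range over well-ordered monoids.

**Infinite descent.** Brotherston and Simpson [5] proved, for first-order inductive definitions, that induction is complete for Henkin models and infinite descent is complete for standard models. Theorems 1 and 2 follow this pattern and use the familiar search-tree method. Provability in their infinitary system is $\Pi^1_1$-complete [6], so Theorem 4 rules out a computable reduction of TPTL-DIST to it. Our descent condition is close to those of Sprenger and Dam [7] for ordinal variables, and to Girard's β-logic [8]. Lyon and Zenger [9] give non-wellfounded and cyclic calculi for LTL. We turn frame axioms into rules in the manner of Negri [10].

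**Finitary completeness.** Completeness for nonstandard time goes back to Andréka, Németi and Sain [11] and to Abadi [12]. Doets [13] showed how to replace a definably well-ordered monadic structure by a well-ordered one, and Venema [14] used this to axiomatise since and until over well-orders. Doets's theorem does not cover addition. To handle it we take a finite quotient, adapting the idea of Blok and van Alten [15], and then rebuild the monoid on the new order.

**Summary.** We know of no earlier completeness or complexity theorem for TPTL-DIST. The $\Pi^1_2$-completeness of first-order logic over well-orders is classical. Our contribution to the lower bounds is to show that each of the three features encodes that logic on its own.

## 3 TPTL-DIST

We recall the logic of [1] and then define the calculi. The metatheory is classical.

### 3.1 Syntax

Time terms are given by $t::=x\mid 0\mid t\bullet t$. There are three further sorts. Terms of sorts Agent and Data are variables or constants, and both sets of constants are copies of $\mathbb N$. Terms of sort Agents are variables or lists $[i_1,\dots,i_n]$ of agent terms.

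We use *atom* for any of the following:

- a *distributed atom* $\mathtt{send}(i,d,A)$, $\mathtt{recv}(i,d,j)$, $\mathtt{internal}(i,d)$ or $\mathtt{correct}(i)$;
- a *set atom* $i\in A$ or $\mathtt{size}(A,n)$;
- a *comparison* $s\sqsubset t$, $s\equiv t$ or $s\lhd t$.

Set atoms and comparisons are *rigid*. Formulas are built from atoms, $\top$ and $\bot$ by $\wedge,\vee,\to$, the temporal operators $\mathbf U,\mathbf S,\bigcirc,\mathbf Y$, the freeze binder $x\cdot\varphi$, and $\forall,\exists$ over the three non-temporal sorts. We abbreviate
$$\neg\varphi:=\varphi\to\bot,\qquad s\sqsubseteq t:=s\sqsubset t\vee s\equiv t,$$
$$\lozenge\varphi:=\top\,\mathbf U\,\varphi,\qquad \blacklozenge\varphi:=\top\,\mathbf S\,\varphi,\qquad \square\varphi:=\neg\lozenge\neg\varphi.$$
Substitution avoids capture.

We distinguish three *features* that a formula or sequent may use:

- **sum**: a variable bound by freeze occurs inside a term $s\bullet t$;
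- **step**: one of $\lhd,\bigcirc,\mathbf Y$ occurs;
- **quant**: a variable of a non-temporal sort occurs, free or bound.

Let $\mathcal L(F)$ be the set of sequents that use only features in $F$. Thus $\mathcal L(\emptyset)$ still allows arbitrary nesting of until, since and freeze, comparisons by $\sqsubset$ and $\equiv$, interval annotations, and sums of free time variables.

### 3.2 Semantics

A *frame* is a structure $(W,0,\bullet,\le,\lhd)$ satisfying the world axioms of [1]:

- $(W,\bullet,0)$ is a commutative monoid, $\le$ is a preorder with least element $0$, and $\bullet$ is monotone.
- Worlds with a common upper bound are comparable, and $u\lhd w$ implies $u\le w$.
- *Density:* if $u\le w$ and $u\ne w$, then $u\le v\lhd w$ for some $v$, and $u\lhd v'\le w$ for some $v'$.
- *Induction:* the relation $R$ given by $u\,R\,w\iff\exists v\,(u\le v\lhd w)$ is well-founded.

A *model* adds a run $r$, mapping worlds to lists of closed atoms, and an arbitrary interpretation $\pi$. A closed distributed atom $a$ holds at $w$ when $\pi(r(w))(a)$ does. The non-temporal sorts range over their closed terms, and set atoms have their usual meaning. The symbol $\equiv$ denotes equality, and $\sqsubset$ denotes the relation $\exists v\,(u\lhd v\le w)$. At a world $w$:

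- $x\cdot\varphi$ holds if $\varphi$ holds with $x$ set to $w$;
- $\bigcirc\varphi$ holds if $\varphi$ holds at some $w'$ with $w\lhd w'$, and $\mathbf Y\varphi$ if it holds at some $w'\lhd w$;
- $\varphi\,\mathbf U\,\psi$ holds if $\psi$ holds at some $w'\ge w$ and $\varphi$ holds throughout $[w,w')$;
- $\varphi\,\mathbf S\,\psi$ holds if $\psi$ holds at some $w'\le w$ and $\varphi$ holds throughout $(w',w]$.

A *time monoid* is a commutative monoid with a linear order in which $0$ is least and $\bullet$ is monotone. A *weak frame* is a time monoid with a relation ${\lhd}\subseteq{<}$ satisfying density. We say that $w$ *covers* $u$ if $u<w$ and nothing lies strictly between them.

**Lemma 1.** *In a weak frame, both $R$ and the interpretation of $\sqsubset$ equal $<$, and $u\lhd w$ whenever $w$ covers $u$. The frames are exactly the well-ordered weak frames.*

*Proof.* The first sentence follows directly from density and ${\lhd}\subseteq{<}$. It implies that a well-ordered weak frame is a frame.

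Conversely, in a frame $R$ is irreflexive. Suppose $u\le w\le u$ and $u\ne w$. Density gives $w\le u\le v\lhd w$, so $w\,R\,w$, which is impossible. Hence $\le$ is antisymmetric. It is total because $u\bullet w$ bounds both $u$ and $w$. Irreflexivity of $R$ also excludes $w\lhd w$. So we have a weak frame, and ${<}=R$ is well-founded. ∎

A weak frame is *discrete* if $\lhd$ is the covering relation. By density, every non-zero world of a discrete weak frame covers some world. Discrete frames therefore have order type at most $\omega$. Conversely, a time monoid of order type at most $\omega$ is a discrete frame under its covering relation. Every well-ordered time monoid is a frame with ${\lhd}={<}$.

Define
$$\mathsf Ex\,\varphi:=\blacklozenge\lozenge(x\cdot\varphi),\qquad \mathsf Ax\,\varphi:=\neg\mathsf Ex\,\neg\varphi,\qquad a@x:=\mathsf Ey\,(y\equiv x\wedge a).$$

**Lemma 2.** *(a) On a countable frame, every assignment of truth values to the closed distributed atoms at each world comes from a model.*

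*(b) Over weak frames, every first-order formula built from comparisons and statements "$a$ holds at $x$" is expressed by using $\mathsf E,\mathsf A$ for time quantifiers and $a@x$ for those statements.*

*Proof.* For (a), take $r$ injective and define $\pi(r(w))$ as prescribed. For (b), $\blacklozenge\lozenge$ reaches every world by way of $0$. So $\mathsf Ex\,\varphi$ holds exactly when $\varphi$ holds at some $w$ with $x$ set to $w$. The claim follows by induction, since the truth of each translated formula is independent of the current world. ∎

For example, the discrete weak frames are defined by
$$\mathit{Disc}:=\mathsf Ax\,\mathsf Ay\,\mathsf Az\,\neg(x\lhd z\wedge x\sqsubset y\wedge y\sqsubset z).$$

### 3.3 Sequents and Rules

An annotated formula $\varphi^t$ says that $\varphi$ holds at $t$. For an interval $I$ with time terms as endpoints, $\varphi^I$ says that $\varphi$ holds throughout $I$. An omitted annotation means $0$. We write $\mathrm{lo}_I(s)$ and $\mathrm{hi}_I(s)$ for the two bounds expressing that $s$ lies in $I$. For $I=[t_1,t_2)$, these are $t_1\sqsubseteq s$ and $s\sqsubset t_2$.

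A *sequent* $S$ has the form $\Gamma\vdash\varphi^{\mathsf a}$, with finitely many annotated hypotheses. It holds in a model if every valuation satisfying the hypotheses satisfies the conclusion. It is *valid* if it holds in all models over all frames.

For proof search we use *multi-sequents* $\Gamma\Rightarrow\Delta$. Both sides are finite sets of annotated formulas, and intervals occur only in $\Gamma$. A point annotation on a rigid atom is always replaced by $0$. A valuation *falsifies* $\Gamma\Rightarrow\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false.

To $S=(\Gamma\vdash\varphi^t)$ we associate $\widehat S=(\Gamma\Rightarrow\varphi^t)$. To $S=(\Gamma\vdash\varphi^I)$ we associate $\widehat S=(\Gamma,\mathrm{lo}_I(y),\mathrm{hi}_I(y)\Rightarrow\varphi^y)$, with $y$ fresh. Then $S$ fails in a model exactly when some valuation in that model falsifies $\widehat S$.

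**Logical rules.** In Table 1, each entry $\langle\Sigma\Rightarrow\Theta\rangle$ stands for one premise $\Gamma,\Sigma\Rightarrow\Delta,\Theta$ of a rule with conclusion $\Gamma\Rightarrow\Delta$. The principal formula must occur on the indicated side of the conclusion, and it is retained. The terms $s$ and $e$ are arbitrary. The variables $y$ and $v'$ are *fresh*: they occur neither in the conclusion nor in the other parameters of the rule instance.

*Table 1. Logical rules.*

| Principal formula | On the left | On the right |
|---|---|---|
| $(\varphi\wedge\psi)^t$ | $\langle\varphi^t,\psi^t\Rightarrow\rangle$ | $\langle\Rightarrow\varphi^t\rangle\ \langle\Rightarrow\psi^t\rangle$ |
| $(\varphi\vee\psi)^t$ | $\langle\varphi^t\Rightarrow\rangle\ \langle\psi^t\Rightarrow\rangle$ | $\langle\Rightarrow\varphi^t,\psi^t\rangle$ |
| $(\varphi\to\psi)^t$ | $\langle\Rightarrow\varphi^t\rangle\ \langle\psi^t\Rightarrow\rangle$ | $\langle\varphi^t\Rightarrow\psi^t\rangle$ |
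| $(x\cdot\varphi)^t$ | $\langle\varphi[t/x]^t\Rightarrow\rangle$ | $\langle\Rightarrow\varphi[t/x]^t\rangle$ |
| $(\bigcirc\varphi)^t$ | $\langle t\lhd y,\varphi^y\Rightarrow\rangle$ | $\langle\Rightarrow t\lhd s\rangle\ \langle\Rightarrow\varphi^s\rangle$ |
| $(\mathbf Y\varphi)^t$ | $\langle y\lhd t,\varphi^y\Rightarrow\rangle$ | $\langle\Rightarrow s\lhd t\rangle\ \langle\Rightarrow\varphi^s\rangle$ |
| $(\varphi\,\mathbf U\,\psi)^t$ | $\langle t\sqsubseteq y,\psi^y,\varphi^{[t,y)}\Rightarrow\rangle$ | $\langle\Rightarrow t\sqsubseteq s\rangle\ \langle\Rightarrow\psi^s\rangle\ \langle t\sqsubseteq y,y\sqsubset s\Rightarrow\varphi^y\rangle$ |
| $(\varphi\,\mathbf S\,\psi)^t$ | $\langle y\sqsubseteq t,\psi^y,\varphi^{(y,t]}\Rightarrow\rangle$ | $\langle\Rightarrow s\sqsubseteq t\rangle\ \langle\Rightarrow\psi^s\rangle\ \langle s\sqsubset y,y\sqsubseteq t\Rightarrow\varphi^y\rangle$ |
| $(\forall v.\varphi)^t$ | $\langle\varphi[e/v]^t\Rightarrow\rangle$ | $\langle\Rightarrow\varphi[v'/v]^t\rangle$ |
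| $(\exists v.\varphi)^t$ | $\langle\varphi[v'/v]^t\Rightarrow\rangle$ | $\langle\Rightarrow\varphi[e/v]^t\rangle$ |
| $\varphi^I$ | $\langle\Rightarrow\mathrm{lo}_I(s)\rangle\ \langle\Rightarrow\mathrm{hi}_I(s)\rangle\ \langle\varphi^s\Rightarrow\rangle$ | does not occur |

There are also rules without premises. They apply when $\bot^t\in\Gamma$, when $\top^t\in\Delta$, or when an annotated atom occurs on both sides.

**Atomic rules.** A clause "$P\leadsto Q_1$ or … or $Q_n$" denotes the rule that applies when $P\subseteq\Gamma$ and has premises $\langle Q_j\Rightarrow\rangle$. We write "false" when $n=0$. In the following clauses $y$ is fresh.

1. $\leadsto s\equiv s$.
2. $s\equiv t,\ \alpha[s/x]\leadsto\alpha[t/x]$, where $\alpha$ is a comparison or a point-annotated distributed atom.
3. $\leadsto s\bullet t\equiv t\bullet s$; $\ \leadsto s\bullet(t\bullet u)\equiv(s\bullet t)\bullet u$; $\ \leadsto 0\bullet s\equiv s$.
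4. $s\sqsubset s\leadsto$ false; $\ s\sqsubset t,\ t\sqsubset u\leadsto s\sqsubset u$; $\ \leadsto s\sqsubset t$ or $s\equiv t$ or $t\sqsubset s$.
5. $s\sqsubset0\leadsto$ false; $\ s\bullet u\sqsubset t\bullet u\leadsto s\sqsubset t$.
6. $s\lhd t\leadsto s\sqsubset t$.
7. $s\sqsubset t\leadsto s\lhd t$ or $(s\sqsubset y,\ y\lhd t)$; $\ s\sqsubset t\leadsto s\lhd t$ or $(s\lhd y,\ y\sqsubset t)$.
8. $\leadsto i\in[\dots,i,\dots]$; $\ \leadsto\sigma$ for each true closed set atom $\sigma$; $\ \sigma\leadsto$ false for each false one.

Let $\mathsf G$ consist of the logical and atomic rules. It has neither cut nor induction. Apart from atoms and formulas $s\sqsubseteq t$, its rules introduce only instances of subformulas.

### 3.4 Sequent Calculi

**The finitary calculus.** The calculus $\mathsf K$ contains the primitive rules printed in [1, Appx. B]. These include *ax*, *thin*, *cut*, excluded middle (*lem*), left and right rules for connectives and intervals, and
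$$\frac{\Gamma,(x\cdot\varphi)^{[0,x)}\vdash\varphi^x}{\Gamma\vdash\varphi^x}\ \mathit{ind}\qquad(x\text{ not free in }\Gamma).$$
On point annotations, the left and right rules are single-conclusion forms of Table 1, with three differences. Left rules discard their principal formula. The rule $\vee$R selects a disjunct. The last premises of $\mathbf U$R and $\mathbf S$R are stated with intervals. The right interval rules, which infer $\Gamma\vdash\varphi^I$ from $\Gamma,\mathrm{lo}_I(y),\mathrm{hi}_I(y)\vdash\varphi^y$ for fresh $y$, reduce those premises to the tabulated form.

Only some comparison rules are printed in [1], so we make the treatment of atoms explicit. We put clauses 1–8 in $\mathsf K$, as rules that extend the hypotheses and keep the conclusion. We also allow *relabelling* of a hypothesis or conclusion: an omitted annotation is interchangeable with $0$, and any two point annotations on a rigid atom are interchangeable.

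**The infinitary calculus.** The calculus $\mathsf G^\infty$ works on multi-sequents with no free variables of non-temporal sorts. It has the rules of $\mathsf G$, except that $\forall$R and $\exists$L have one premise for each closed term in place of $v'$. Derivations may have infinite branches.

An infinite branch $(\Gamma_n\Rightarrow\Delta_n)_n$ *descends* if there are time terms $s_0,s_1,\dots$ such that
$$(s_{k+1}\sqsubset s_k)\in\bigcup_n\Gamma_n\qquad\text{for every }k.$$
A *proof* is a derivation in which every leaf is a rule without premises and every infinite branch descends. A proof of a sequent $S$ consists of a proof of each instance of $\widehat S$ obtained by substituting closed terms for its free non-temporal variables. We regard this family as one tree. If $S$ does not use **quant**, the tree is finitely branching.

**Theorem 1 (Soundness and completeness).** *A sequent $S$ is valid if and only if it has a $\mathsf G^\infty$-proof. Moreover, there is a derivation, computable uniformly in $S$, that is a proof whenever $S$ is valid. A sequent is valid over discrete frames if and only if it has a proof after adding the hypothesis $\mathit{Disc}^0$.*

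The proof is in Sec. 4.

### 3.5 Example

Let $p$ be a closed distributed atom, and let
$$H:=\square\big(p\to x\cdot\blacklozenge(y\cdot(y\sqsubset x\wedge p))\big).$$
This says that each occurrence of $p$ has an earlier one. To prove $H^0,p^{t_0}\vdash\bot^0$, instantiate $H$ at $t_0$ and decompose it. The side branches close, and the remaining branch acquires $t_1\sqsubset t_0$ and $p^{t_1}$ for a fresh $t_1$. Repeat at $t_1$, and so on. The only infinite branch descends. The Pistis argument of [1] has the same shape: a delivery that violates bounded delivery yields an earlier one that does too.

## 4 Proof Search and Completeness

### 4.1 A Fair Search

A *task* is a rule instance with its context and fresh variable left unspecified. It is *applicable* to a multi-sequent that contains its principal formulas on the required sides. Fix a computable list in which each task occurs infinitely often.

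The *search tree* is built from the root upwards. At each node, execute the next applicable task on the list, choosing the first available fresh variable, and resume the list from that position in each premise. A next applicable task exists because clause 1 always applies. The tree is computable.

Formulas are never removed. Hence, on an infinite branch, every task that becomes applicable is eventually executed. In particular, no rule without premises ever becomes applicable there.

We use this search both for $\mathsf G^\infty$ and, in Sec. 5, for $\mathsf G$ with one more rule that only adds formulas. The next lemma covers both cases.

### 4.2 The Model of a Branch

Fix an infinite branch, and let $\Gamma^*$ and $\Delta^*$ be the unions of its left and right sides. Put $s\approx t$ when $(s\equiv t)\in\Gamma^*$. By clauses 1 and 2, this is a congruence on time terms, and membership of atoms in $\Gamma^*$ respects it.

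The *branch structure* has the classes $[t]$ as worlds, with $[s]\bullet[t]=[s\bullet t]$. Each non-temporal sort consists of its terms, or of its closed terms in the case of $\mathsf G^\infty$. An atom is true exactly when it belongs to $\Gamma^*$. This defines $<$, $\lhd$, the set atoms, and the distributed atoms at each world. The *canonical valuation* sends a time variable $x$ to $[x]$ and any other free variable to itself.

**Lemma 3.** *The branch structure is based on a weak frame, and its set atoms satisfy clause 8. Under the canonical valuation, all of $\Gamma^*$ is true and all of $\Delta^*$ is false.*

*Proof.* Clause 3 gives a commutative monoid, and clause 4 gives a linear order. Clause 5 makes $0$ least and gives the contrapositive of monotonicity. Clauses 6 and 7 give ${\lhd}\subseteq{<}$ and density. Clause 8 holds because its applicable tasks are executed.

Point-annotated atoms in $\Gamma^*$ are true by definition. Those in $\Delta^*$ are not in $\Gamma^*$, so they are false. Likewise $\bot^t\notin\Gamma^*$ and $\top^t\notin\Delta^*$. The rules for $\vee$ now give the claim for formulas $s\sqsubseteq t$, and hence for all interval bounds.

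We continue by induction on the number of logical symbols of a formula, for all annotations at once. The interval case follows from the point case for the same formula. Indeed, suppose $\varphi^I\in\Gamma^*$ and $[s]$ lies in $I$. When the interval task for $s$ is executed, the branch cannot put a true bound in $\Delta^*$. So it puts $\varphi^s$ in $\Gamma^*$.

The propositional and freeze cases follow directly from their rules and the induction hypothesis.

If $(\varphi\,\mathbf U\,\psi)^t\in\Gamma^*$, then $\Gamma^*$ contains $t\sqsubseteq y$, $\psi^y$ and $\varphi^{[t,y)}$ for some $y$. These are true, so $[y]$ is a witness. If $(\varphi\,\mathbf U\,\psi)^t\in\Delta^*$, take any world $[s]$. The branch passes through a premise of the right rule with parameter $s$. Accordingly, $[t]\not\le[s]$, or $\psi$ is false at $[s]$, or $\varphi$ is false at some $[y]$ with $[t]\le[y]<[s]$. So no world is a witness. The case of $\mathbf S$ is symmetric.

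For $\bigcirc$, $\mathbf Y$ and $\exists$, the left rule supplies a witness and the right rule refutes each candidate term. Every element is denoted by a term, so this suffices. The case of $\forall$ is dual. ∎

### 4.3 Proof of Theorem 1

*Soundness.* Suppose $S$ has a proof but fails in some model. Every element of a non-temporal sort is a closed term, so one of the instances of $\widehat S$ is falsified.

Each rule has the following property: a valuation of the free variables of the conclusion that falsifies it extends to one that falsifies some premise. To see this, first assign arbitrary values to new variables in the parameters of the rule. Then use the semantic clause of the principal formula, or Lemma 1 for an atomic rule, to choose a premise and a value for the fresh variable. For example, if $\varphi\,\mathbf U\,\psi$ is false at $t$, $t\le s$, and $\psi$ is true at $s$, then $\varphi$ fails somewhere in $[t,s)$. Assigning that world to $y$ falsifies the third premise.

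We obtain an infinite branch with an increasing sequence of falsifying valuations. Their union satisfies every left-hand formula on the branch. Since the branch descends, the frame has an infinite decreasing sequence, contrary to Lemma 1.

*Completeness.* Build the search trees for the instances of $\widehat S$. If the result is not a proof, it has an infinite branch that does not descend. In the branch structure, $[s]<[t]$ means $(s\sqsubset t)\in\Gamma^*$. So there is no infinite decreasing sequence, and Lemmas 1 and 3 give a countable frame. The non-temporal sorts consist of the closed terms, and set atoms have their usual meaning by clause 8. Lemma 2(a) supplies a run and an interpretation. By Lemma 3, $S$ fails in this model.

The last assertion holds because $\mathit{Disc}$ defines the discrete frames. ∎

## 5 Finite Proofs

### 5.1 General Models

A *general model* consists of:

- a weak frame;
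- a non-empty domain for each non-temporal sort, with interpretations of the constants and of list formation at each length;
- time-independent relations for the set atoms, satisfying clause 8;
- relations for the distributed atoms at each world.

We require that, for every formula and valuation, the set of worlds where the formula holds is empty or has a least element. By Lemma 1, every model is a general model.

Let $\mathsf G^{\min}$ be $\mathsf G$ with the following rule, for arbitrary $\varphi,t$ and fresh $y$:
$$\frac{\Gamma\Rightarrow\Delta,\varphi^t\qquad\quad\Gamma,\varphi^y,(\neg\varphi)^{[0,y)}\Rightarrow\Delta}{\Gamma\Rightarrow\Delta}\ \mathit{min}.$$
Write $\neg\Delta$ for $\{(\neg\varphi)^t:\varphi^t\in\Delta\}$.

**Lemma 4.** *If $\Gamma\Rightarrow\Delta$ has a finite $\mathsf G^{\min}$-proof, then $\mathsf K$ derives $\Gamma,\neg\Delta\vdash\bot^0$.*

*Proof.* Using *ax*, *thin* and *cut*, hypotheses can be reordered and duplicated. We do this silently, and likewise relabelling. Two further principles are derivable:

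(i) From $\Pi,(\neg\varphi)^t\vdash\bot^0$ infer $\Pi\vdash\varphi^t$. Use *lem*, *cut*, $\vee$L and $\bot$L.

(ii) From $\Pi\vdash\varphi^t$ infer $\Pi,(\neg\varphi)^t\vdash\bot^0$. Use $\to$L and $\bot$L.

We argue by induction on the proof, with $\Pi=\Gamma,\neg\Delta$. Atomic rules are rules of $\mathsf K$. The logical rules without premises follow from *ax*, $\top$R, $\bot$L and (ii).

For a left rule, duplicate the principal formula and apply the corresponding rule of $\mathsf K$. Principle (i) supplies those premises that have a new conclusion. For a right rule, (i) supplies the premises of the corresponding rule of $\mathsf K$, with a right interval rule added for $\mathbf U$ and $\mathbf S$. That rule derives the principal formula, and (ii) gives $\bot^0$. For disjunction we do this twice, once for each disjunct.

For *min*, the first premise and (i) give $\Pi\vdash\varphi^t$. The second premise, with $\bot$L, *cut* and $\to$R, gives
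$$\Pi,(\neg\varphi)^{[0,y)}\vdash(\neg\varphi)^y.$$
Since $y$ is not free in $\varphi$, the interval and freeze rules derive $(\neg\varphi)^{[0,y)}$ from $(y\cdot\neg\varphi)^{[0,y)}$. So *cut* and *ind* give $\Pi\vdash(\neg\varphi)^y$. Thinning and a right interval rule give $\Pi\vdash(\neg\varphi)^{[t,t]}$. Clause 1 yields $t\sqsubseteq t$, so the left interval rule and *cut* give $\Pi\vdash(\neg\varphi)^t$. We conclude by (ii) and *cut*. ∎

**Theorem 2.** *For every sequent $S$, the following are equivalent:*

1. *$\mathsf K$ derives $S$.*
2. *$S$ holds in every general model.*
3. *$\widehat S$ has a finite $\mathsf G^{\min}$-proof.*

*Proof.* (1)⇒(2). Every rule other than *ind* is sound by the semantic clauses, the weak frame axioms and clause 8. For *ind*, suppose the premise holds in a general model and a valuation $V$ falsifies the conclusion. Let $w$ be the least world at which $x\cdot\varphi$ is false under $V$. Since $x$ is not free in $\Gamma$, the valuation $V[x\mapsto w]$ falsifies the premise, a contradiction.

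(2)⇒(3). The $\mathsf G^{\min}$ search tree for $\widehat S$ is finitely branching. If it is finite, it is a proof. Otherwise König's lemma gives an infinite branch, whose structure falsifies $\widehat S$ by Lemma 3. It remains to check that this structure is a general model.

All its elements are denoted by terms, so by substitution it suffices to consider a formula $\varphi$ under the canonical valuation. Suppose $\varphi$ holds at $[t]$. When *min* is executed for $\varphi$ and $t$, the branch cannot take the first premise, by Lemma 3. So $\varphi^y$ and $(\neg\varphi)^{[0,y)}$ are true, and $[y]$ is the required least world.

(3)⇒(1). Apply Lemma 4 and principle (i), followed by a right interval rule if the conclusion of $S$ has an interval annotation. ∎

### 5.2 Completeness for the Original Semantics

To turn a general countermodel into a well-ordered one, we use two published results.

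- **Doets [13].** Let $L$ be a linear order with finitely many unary predicates. Suppose every non-empty subset that is first-order definable with parameters has a least element. Then every first-order sentence true in $L$ has a well-ordered model.
- **Büchi and Siefkes [16].** The monadic second-order theory of the class of countable ordinals is decidable. With the Löwenheim–Skolem theorem, this decides whether a first-order sentence in $<$ and unary predicates has a well-ordered model.

Both results allow finitely many constants, coded as singleton predicates. Neither allows addition. The next two lemmas remove it and put it back.

**Lemma 5.** *Let $M$ be a time monoid generated by a finite set $A$. There is a monotone homomorphism from $M$ onto a finite time monoid that is injective on $A$.*

*Proof.* First, $M$ is well-ordered. Represent the members of any infinite sequence $(m_k)$ by vectors in $\mathbb N^A$. By Dickson's lemma there are $i<j$ such that the $i$th vector is componentwise at most the $j$th. Then $m_i\le m_j$, so the sequence is not strictly decreasing.

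For $a\in A$ and $u\in M$, put
$$D_a(u)=\{m\in M:u\bullet m\le a\}.$$
This is an initial segment of $M$, and it shrinks as $u$ grows. Each $D_a$ takes finitely many values. Otherwise, since $M$ is well-ordered, there would be $u_0<u_1<\cdots$ with $D_a(u_0)\supsetneq D_a(u_1)\supsetneq\cdots$. Choosing an element from each successive difference would give a strictly decreasing sequence in $M$.

Put $u\sim u'$ when $D_a(u)=D_a(u')$ for all $a\in A$. There are finitely many classes, and they are convex. The relation is a congruence, since $m\in D_a(u\bullet v)$ if and only if $v\bullet m\in D_a(u)$. So the quotient is a finite time monoid. If $a<b$ lie in $A$, then $0\in D_a(a)\setminus D_a(b)$, so $a\not\sim b$. ∎

**Lemma 6.** *Let a finite time monoid $Q$ be a suborder of a linear order $W$ with the same least element. Then the operation of $Q$ extends to make $W$ a time monoid.*

*Proof.* Let $m=\max Q$. For $u\le m$, let $h(u)$ be the least element of $Q$ that is at least $u$. Let $0$ be a unit for $*$, and for non-zero $u,w$ put
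$$u*w=\begin{cases}h(u)\bullet h(w)&\text{if }u,w\le m,\\ \max(u,w)&\text{otherwise.}\end{cases}$$
This operation is commutative, extends $\bullet$, and satisfies $u*w\ge\max(u,w)$.

For associativity, we may assume $u,v,w\ne0$. If all three are at most $m$, both bracketings equal $h(u)\bullet h(v)\bullet h(w)$. Otherwise both equal $\max(u,v,w)$.

For monotonicity, let $u\le u'$. The inequality $u*w\le u'*w$ is immediate if $u$ or $w$ is $0$, so assume neither is. If $u',w\le m$, it follows from monotonicity of $h$ and $\bullet$. Otherwise $u'*w=\max(u',w)>m$, while $u*w$ is at most $m$ or equals $\max(u,w)$. ∎

**Theorem 3.** *(a) A sequent in $\mathcal L(\emptyset)$ is valid if and only if $\mathsf K$ derives it.*

*(b) A sequent in $\mathcal L(\{\mathbf{step}\})$ is valid over discrete frames if and only if $\mathsf K$ derives it with the additional hypothesis $\mathit{Disc}^0$.*

*Both validity problems are decidable.*

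*Proof.* Soundness follows from Theorem 2. For completeness, fix $S$. Call a time term of $S$ a *parameter term* if it contains no variable bound by freeze. Since $S$ does not use **sum**, each of its time terms is a parameter term or a single bound variable.

Let $Q$ be a finite time monoid, and let $g$ assign elements of $Q$ to the free time variables of $S$. Extend $g$ homomorphically to parameter terms. Consider the first-order language with $<$, a unary predicate for each distributed atom of $S$, and constants $c_q$ for $q\in Q$. Let $\chi(Q,g)$ be the sentence stating that:

- the $c_q$ are ordered as in $Q$, and $c_0$ is least;
- the hypotheses of $S$ are true and its conclusion is false, when each parameter term $t$ is read as $c_{g(t)}$.

The second item is written by unfolding the semantic clauses and replacing set atoms, which are closed, by their truth values. In case (b), we read $\lhd$ as covering and also state that every non-least element covers some element.

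*Claim A. If some $\chi(Q,g)$ has a well-ordered model, then $S$ has a countermodel, which is discrete in case (b).*

Take a countable well-ordered model $W$, and identify $q$ with $c_q$. Extend the operation of $Q$ by Lemma 6. In case (a), let $\lhd$ be $<$. In case (b), $W$ has order type at most $\omega$, and we let $\lhd$ be covering. Lemma 2(a) realises the unary predicates. Under the valuation $g$, each parameter term $t$ denotes $c_{g(t)}$. Hence $S$ fails.

*Claim B. If $S$ fails in a general model, discrete in case (b), then some $\chi(Q,g)$ has a well-ordered model.*

Fix a falsifying valuation $V$. Let $A$ consist of $0$ and the values of the parameter terms of $S$, including their subterms. Apply Lemma 5 to the submonoid $M$ generated by $A$, obtaining $f:M\to Q$. Put $g(x)=f(V(x))$. Interpret $c_q$ by an element of $f^{-1}(q)$, choosing the member of $A$ if there is one.

The constants are ordered as in $Q$, with $c_0=0$, and $c_{g(t)}$ is the original value of each parameter term $t$. So $\chi(Q,g)$ holds in the order of the general model, with its unary predicates. By Lemma 2(b), every non-empty set definable with parameters in this structure has a least element. Doets's theorem proves the claim.

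If the sequent in (a) or (b) is underivable, Theorem 2 gives a general countermodel. Claims B and A then give a countermodel of the required kind.

For decidability, the valid sequents are now recursively enumerable. By the two claims, $S$ is invalid exactly when some $\chi(Q,g)$ has a well-ordered model. We can enumerate the pairs $(Q,g)$ and test each by [16]. So the invalid sequents are recursively enumerable too. ∎

## 6 The Limits of Finite Proofs

### 6.1 Well-Ordered Graphs

We prove the classical lower bound in the form we need. Graphs are undirected and have no loops.

**Lemma 7.** *For every $\Sigma^1_2$ set $B\subseteq\mathbb N$ there is a computable sequence of first-order sentences $\tau_n$, in $<$ and a binary relation $E$, such that:*

- *if $n\in B$, then $\tau_n$ holds in a countable well-ordered graph;*
- *if $\tau_n$ holds in any well-ordered structure, then $n\in B$.*

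*Proof.* By the normal form for $\Pi^1_1$ predicates [17], there is an arithmetical formula $\theta$ such that $n\in B$ exactly when, for some $X\subseteq\mathbb N$, the relation $\{(i,j):\theta(n,i,j,X)\}$ is well-founded. Use five relation symbols $N,X,\mathit{Add},\mathit{Mul},F$, and let $\sigma_n$ state that:

- $N$ is a non-empty initial segment with no greatest element, and each of its non-least elements covers some element;
- $\mathit{Add}$ and $\mathit{Mul}$ are graphs of operations on $N$ satisfying the recursion equations for addition and multiplication;
- $F$ is the graph of a function $f$ from $N$ to the universe, and $f(i)<f(j)$ whenever $\theta(n,i,j,X)$ holds in $N$.

In a well-order, the first two conditions make $N$ the standard model of arithmetic, and the third gives $n\in B$. Conversely, if $n\in B$, the rank function of the well-founded relation gives a model of $\sigma_n$ on a countable ordinal.

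Add dummy arguments so that the five relations become ternary relations $R_1,\dots,R_5$. Let $\tau_n$ state that there are eight points dividing the order into consecutive non-empty intervals $I_0,\dots,I_8$, and that $\sigma_n$ holds on $I_0$ when $R_j(x_1,x_2,x_3)$ is read as
$$\exists u\in I_{3+j}\ \bigwedge_{k=1}^3\exists v\in I_k\,\big(E(u,v)\wedge E(v,x_k)\big).$$
A well-ordered model of $\tau_n$ thus yields one of $\sigma_n$.

Conversely, take a countable well-ordered model of $\sigma_n$ as $I_0$. For each $j$ and each tuple $(x_1,x_2,x_3)\in R_j$, add new vertices $u\in I_{3+j}$ and $v_k\in I_k$ for $k=1,2,3$. Join each $v_k$ to $u$ and to $x_k$. Put an isolated vertex first in each of $I_1,\dots,I_8$, and well-order the rest of each interval arbitrarily. The displayed formula then defines exactly $R_j$. ∎

### 6.2 Complexity of Validity

**Theorem 4.** *Under computable many-one reductions:*

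*(a) For every non-empty set $F$ of features, validity in $\mathcal L(F)$ is $\Pi^1_2$-complete. For $F=\{\mathbf{sum}\}$ and $F=\{\mathbf{step}\}$, this holds even when comparisons are the only atoms.*

*(b) If $F$ contains **sum** or **quant**, validity in $\mathcal L(F)$ over discrete frames is $\Pi^1_1$-complete.*

*Proof. Upper bounds.* By Theorem 1, a sequent is invalid exactly when its computable search tree has an infinite branch for which no sequence of terms witnesses descent. This is a $\Sigma^1_2$ condition.

A discrete countermodel can be placed on an initial segment of $\mathbb N$. Its operation and satisfaction relation can be coded by a set of numbers subject to arithmetical conditions. So invalidity over discrete frames is $\Sigma^1_1$.

*Lower bound in (a).* For each feature we give formulas $\delta(x)$ and $\varepsilon(x,y)$ that use only that feature. They have the following property: every countable well-ordered graph $(\alpha,<,E)$ is isomorphic to the structure defined by $\delta$, $\sqsubset$ and $\varepsilon$ in some model.

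Given such formulas, use Lemma 2(b) to write a formula $\psi_n$ stating that $\delta$ is non-empty and that the defined structure satisfies $\tau_n$. In every model that structure is well-ordered, by Lemma 1. So by Lemma 7, the sequent $\psi_n^0\vdash\bot^0$ is invalid exactly when $n\in B$.

**Quantifiers.** Fix an agent constant $c$. Let $\delta:=\top$ and
$$\varepsilon(x,y):=x\not\equiv y\wedge\exists d\,\big(\mathtt{internal}(c,d)@x\wedge\mathtt{internal}(c,d)@y\big).$$
Take $W=\alpha$, $\bullet=\max$ and ${\lhd}={<}$. Give each edge its own data constant $d$, and make $\mathtt{internal}(c,d)$ true exactly at its two endpoints. Make all other distributed atoms false. Lemma 2(a) gives the model.

**Steps.** Let $\delta(x)$ state that $x$ covers no world, and let
$$\varepsilon(x,y):=x\lhd y\vee y\lhd x.$$
Take $W=\omega\cdot\alpha$ with $\bullet=\max$. Then $\delta$ defines $D=\{\omega\cdot\beta:\beta<\alpha\}$, a copy of $\alpha$. For $u<w$, put $u\lhd w$ unless both lie in $D$ and the corresponding vertices are non-adjacent.

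To check density, let $u<w$. We have $u\lhd u+1\le w$, since $u+1\notin D$. If $w\notin D$, then $u\le u\lhd w$. If $w\in D$, then $w$ is a limit ordinal and $u\le u+1\lhd w$. So this is a frame, and $\varepsilon$ defines $E$ on $D$.

**Sums.** Let
$$\delta(x):=x\not\equiv0\wedge\mathsf Ay\,\mathsf Az\,\big((y\not\equiv0\wedge z\not\equiv0\wedge y\bullet z\equiv x\bullet x)\to y\equiv x\big),$$
$$\varepsilon(x,y):=x\not\equiv y\wedge\mathsf Ez\,(z\bullet z\equiv x\bullet y).$$
Order the free commutative monoid on generators $e_\beta$, for $\beta<\alpha$, by the largest coordinate at which two vectors differ. This is a time monoid, and by Cantor normal form it has order type $\omega^\alpha$. Let $W$ be the submonoid generated by
$$\{2e_\beta:\beta<\alpha\}\ \cup\ \{e_\beta+e_\gamma:E(\beta,\gamma)\},$$
with ${\lhd}={<}$. Then $W$ is a frame, and all its elements have even coordinate sum.

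We claim that $\delta$ defines $\{2e_\beta:\beta<\alpha\}$. Every non-zero $x\in W$ falls under one of three cases.

- If $x=2e_\beta$, parity shows that $2e_\beta+2e_\beta$ is the only decomposition of $2x$ into two non-zero elements of $W$. So $\delta(x)$ holds.
- If $x=e_\beta+e_\gamma$ with $\beta\ne\gamma$, then $2x=2e_\beta+2e_\gamma$ refutes $\delta(x)$.
- If $x=y+y'$ with $y,y'\in W$ non-zero, then $2x=y+(y'+x)$ refutes $\delta(x)$.

The map $\beta\mapsto2e_\beta$ preserves order. For $\beta\ne\gamma$, the formula $\varepsilon(2e_\beta,2e_\gamma)$ holds exactly when $e_\beta+e_\gamma\in W$. An element of $W$ with coordinate sum $2$ is one of the listed generators, so this is equivalent to $E(\beta,\gamma)$.

*Lower bound in (b).* Halpern [4] proved that the following set is $\Pi^1_1$-complete: the sentences of Presburger arithmetic with one additional unary predicate $P$ that are true in $\mathbb N$ under every interpretation of $P$.

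Write such a sentence using the graph of addition. Translate it by Lemma 2(b) into a formula $\psi$, reading $P(x)$ as $\mathtt{correct}(c)@x$. Read $x_1+x_2=x_3$ as
$$x_1\bullet x_2\equiv x_3\qquad\text{or}\qquad\exists d\,\bigwedge_{k=1}^3\mathtt{internal}(c_k,d)@x_k,$$
according to whether **sum** or **quant** is available. Here $c_1,c_2,c_3$ are distinct agent constants.

Let $\nu$ state that there is no last world, and that the chosen relation is the graph of an operation satisfying the recursion equations for addition. Successor is defined from $\sqsubset$. In a discrete model of $\nu$, the order is $\omega$ and the relation is ordinary addition.

Conversely, every $(\mathbb N,+,P)$ arises from a discrete model of $\nu$, by Lemma 2(a). For the second reading, give each triple in the graph of addition its own data constant. So $\nu^0\vdash\psi^0$ is valid over discrete frames exactly when the original sentence lies in Halpern's set. ∎

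**Corollary 1.** *An effective finitary calculus that is sound and complete for $\mathcal L(F)$ exists if and only if $F=\emptyset$. Over discrete frames, one exists if and only if $F\subseteq\{\mathbf{step}\}$. Over all frames and for $F\ne\emptyset$, no calculus of well-founded derivations with computably given ω-rules is sound and complete either.*

*Proof.* The positive cases are Theorem 3. The theorems of an effective finitary calculus form a recursively enumerable set. With computably given ω-rules they form the least set closed under arithmetical conditions, which is $\Pi^1_1$. Theorem 4 now gives the negative cases. ∎

## 7 Conclusion

Infinite descent gives a cut-free, sound and complete calculus for all of TPTL-DIST. Finite proofs in $\mathsf K$ capture exactly the sequents that hold in general models. Among the fragments determined by our three features, $\mathsf K$ is complete for the original semantics wherever any effective finitary calculus can be.

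Two directions remain. The first concerns the bounded operators $\lozenge_t$ and $\square_t$ of [1], which add a parameter to a frozen time. Specifications that use them are covered by Theorems 1 and 2, but in general not by Theorem 3. Our lower bounds use sums more freely than these operators do. We do not know whether $\mathsf K$ remains complete when only these operators are added to $\mathcal L(\emptyset)$.

The second is mechanisation. The search of Sec. 4.1 for $\mathsf G^{\min}$ terminates on every sequent derivable in $\mathsf K$, and Lemma 4 converts its output into a $\mathsf K$-derivation. It could therefore serve as a basis for extending the Agda proof search of [1].

## AI Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.
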